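\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assump}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathcal{R}}

\title{A Short Regret Proof for Perturbed Exploration\\
in Stochastic Multi-Armed Bandits with Heavy Tailed Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the main theorem of Lee, Yang, Lim and Oh (2020). It bounds the regret of adaptively perturbed exploration (APE$^2$) with a general perturbation when rewards have only a finite $p$-th moment, $1<p\le2$. We give a self-contained proof of about a page. First, we reduce the integral condition on the perturbation to a pointwise bound on its tail. Using this bound, we prove one inequality for a single round, whose sum over rounds is the theorem. The proof gives explicit constants under a weaker assumption. We also recover the lower bound and the rate $\Theta(K^{1-1/p}T^{1/p}\ln K)$ for $K$ actions and $T$ rounds, and we show that one further claim, on very heavy generalized extreme value perturbations, is false.
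\end{abstract}

\section{Introduction}

In a multi-armed bandit (MAB), an agent repeatedly picks one of $K$ actions and sees a random reward for that action alone. Its regret is the expected reward it loses, over $T$ rounds, by not always picking the best action. A simple way to explore is to add fresh noise to each estimated reward and play the action with the largest result.

When rewards have only a finite $p$-th moment, every algorithm has worst-case regret $\Omega(K^{1-1/p}T^{1/p})$ \cite{bubeck}. Lee, Yang, Lim and Oh \cite{lee} matched this rate in $T$ with a perturbation method, APE$^2$. Their main theorem \cite[Theorem 3]{lee} bounds its regret by the quantiles of a general perturbation, and all their upper bounds are derived from it. Its proof is long for two reasons. First, the plays of a sub-optimal action are divided into three kinds, each with its own lemma and stopping-time argument. Second, the assumption on the perturbation is an integral condition, and it is used by integrating against the distribution of the estimator.

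In this paper, we remove both steps. We attach an explicit weight to each play of a sub-optimal action and to each play of the optimal action. In any round, the probability of playing the sub-optimal action is at most the expected weight collected in that round, plus the probability of a large perturbation. Each weight is collected at most once, so it only remains to add up the weights.

Our contribution has three parts. First, we prove the main theorem of \cite{lee} in full. The whole proof, including the analysis of the estimator, is Appendix~\ref{app:main}, and it invokes no result from the bandit literature. Second, the proof needs no density, hazard rate or log-concavity. It therefore covers the unit-scale exponential and Gumbel perturbations, which are used in the experiments of \cite{lee} but violate the assumption made there. Finally, we obtain matching gap-independent upper and lower bounds for the five families of perturbations in \cite{lee}, and correct the parameter range for one of them.

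\section{Preliminaries}

\paragraph{Stochastic Multi-Armed Bandits with Heavy Tailed Rewards}
Let $T\ge K\ge2$ and $p\in(1,2]$, and write $q:=p/(p-1)$. Thus $1/q=1-1/p$ and $q-1=1/(p-1)$. We draw all rewards in advance: the variables $Y_{a,i}$ are independent, and the $i$-th play of action $a$ returns $Y_{a,i}$. For each $a$ they are identically distributed, with mean $r_a\in[0,1]$ and $\E|Y_{a,i}|^p\le\nu_p$. Let $a^\star$ be an optimal action and $\Delta_a:=r_{a^\star}-r_a$. The action of round $t$ is $a_t$, and $n_{t,a}$ counts the plays of $a$ in the first $t$ rounds. The expected regret is
\[
\R_T:=\sum_{a:\Delta_a>0}\Delta_a\,\E[n_{T,a}].
\]
A perturbation $G$ has distribution function $F(x):=\PP(G\le x)$ and quantiles $F^{-1}(y):=\inf\{x:F(x)\ge y\}$. We write $[x]_+:=\max\{x,0\}$.

\paragraph{Related Work}
The analysis in \cite{lee}, like that of Kim and Tewari \cite{kim} for sub-Gaussian rewards, descends from the analysis of Thompson sampling by Agrawal and Goyal \cite{agrawal}. We keep one idea from \cite[Lemma 1]{agrawal}: a round in which all indices are low can be compared with a round in which the optimal action is played. It appears below as the line \eqref{eq:exchange}.

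The closest argument to ours is that of Cesa-Bianchi, Gentile, Lugosi and Neu \cite{cesa}, who treat $p=2$ with a Gumbel perturbation. They built the estimator from Catoni's influence function \cite{catoni}, and they controlled the estimation errors of both actions by exponential moments. We borrow this use of exponential moments and show that it works for every perturbation allowed in \cite{lee}. Their proof, even in this special case, uses the three-part division and stopping times.

Kveton et al.\ \cite[Theorem 1]{kveton} gave a general regret decomposition with a single threshold (see also \cite[Theorem 36.2]{lattimore}), and we too use a single threshold. Their theorem leaves the expected odds of underestimating the optimal action to be bounded, which is the longest step in \cite{lee}. It also cuts probabilities at $1/T$, whereas removing $\ln T$ from the worst-case regret calls for a cut that depends on the gap. Other general schemes aim at logarithmic gap-dependent bounds \cite{baudry} or require uniformly small perturbations \cite{krishnamurthy}. Lee and Lim \cite{leelim} later obtained minimax optimal rates with modified algorithms. We know of no earlier short proof of the theorem for general perturbations.

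\section{The Regret Bound of Adaptively Perturbed Exploration}

In this section, we state the algorithm and the main theorem of \cite{lee}. Put $b_2:=1/2$. For $p<2$, put $\kappa:=(2-p)/(p-1)$ and $b_p:=[2\kappa^{1-2/p}+\kappa^{2-2/p}]^{-p/2}$. Given $c>0$, define
\[
\psi_p(x):=\operatorname{sgn}(x)\ln\bigl(1+|x|+b_p|x|^p\bigr),\qquad
\beta_n:=\frac{c}{n^{1/q}},\qquad
\hat Y_{a,n}:=\beta_n\sum_{i=1}^n\psi_p\Bigl(\frac{Y_{a,i}}{cn^{1/p}}\Bigr).
\]
APE$^2$ plays each action once. In each round $t>K$, it plays the action with the largest index
\[
\tilde r_{t,a}:=\hat Y_{a,n}+\beta_nG_{t,a},\qquad n=n_{t-1,a}.
\]
The $G_{t,a}$ are independent copies of $G$, independent of the rewards, and ties are broken by any fixed rule.

\begin{assump}[{\cite[Assumption 2]{lee}}]\label{as:old}
$F$ has a density, $F<1$ everywhere, and $h:=F'/(1-F)$ denotes its hazard rate. Moreover, $F$ is log-concave, $F(0)\le1/2$, and
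\[
\int_0^\infty\frac{h(x)e^{-x}}{1-F(x)}\,dx\le C_F<\infty.
\]
\end{assump}

The variant for bounded $h$ given in \cite{lee} is a sufficient condition for the last inequality.

\begin{thm}[{\cite[Theorem 3]{lee}}]\label{thm:main}
Let Assumption~\ref{as:old} hold and put $\delta_a:=c^q/(T\Delta_a^q)$. There is a constant $C$, depending only on $c,p,\nu_p,F$, such that
\[
\R_T=O\Biggl(\sum_{a:\Delta_a>0}\biggl\{
\frac{C+(6c)^q\bigl[-F^{-1}(\delta_a)\bigr]_+^q+(3c)^q\bigl[F^{-1}(1-\delta_a)\bigr]_+^q}{\Delta_a^{q-1}}+\Delta_a\biggr\}\Biggr).
\]
The quantile terms are read as zero when $\delta_a\ge1$.
\end{thm}

The hardest lemma of the original proof integrates the odds $F/(1-F)$ against the density of the estimator. It splits the real line into three intervals and uses Fubini's theorem to bring out $C_F$. We now prove Theorem~\ref{thm:main} without this computation, and with the factor $2$ in place of $O(\cdot)$.

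\section{Adaptively Perturbed Exploration through A One-Round Inequality}

Let $Z_{a,n}:=(\hat Y_{a,n}-r_a)/\beta_n$ be the estimation error, measured on the scale of the perturbation. The index becomes
\begin{equation}\label{eq:index}
\tilde r_{t,a}=r_a+\beta_n(Z_{a,n}+G_{t,a}),\qquad n=n_{t-1,a}.
\end{equation}
We need only one property of the estimator.

\begin{lem}\label{lem:est}
For all $a$ and $n\ge1$, we have $\E\,e^{\pm Z_{a,n}}\le M:=\exp(b_p\nu_p/c^p)$.
\end{lem}

This is the estimate behind \cite[Theorem 2]{lee}. We prove it by Catoni's method, as is done there, but one use of Bernoulli's inequality replaces the minimizations that justify $b_p$.

\subsection{Regret Analysis for General Perturbation}

Lemma~\ref{lem:est} says that the errors have at most exponential tails. We ask that the perturbation have at least an exponential tail.

\begin{assump}\label{as:new}
$F(0)\le1/2$, and there is $A\ge1$ such that $1-F(x)\ge e^{-x}/A$ for all $x\ge0$.
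\end{assump}

Assumption~\ref{as:old} implies Assumption~\ref{as:new}, by the line \eqref{eq:reduce} below. The converse fails: for the unit-scale exponential and Gumbel distributions, the integrand in Assumption~\ref{as:old} tends to $1$.

\begin{thm}\label{thm:count}
Let Assumption~\ref{as:new} hold and put $B:=2^qAM\,\Gamma(q+1)$. For every $a$ with $\Delta_a>0$ and every $u\ge0$,
\[
\E[n_{T,a}]\le1+T\,\PP(|G|>u)+2\Bigl(\frac{3c}{\Delta_a}\Bigr)^q(u^q+B).
\]
\end{thm}

The proof, in Appendix~\ref{app:main}, gives the $(n+1)$-st play of $a$, and of $a^\star$, a weight. The weight is below $1$ only if the action is well sampled and well estimated. In that case its index can cross the midpoint of $r_a$ and $r_{a^\star}$ only through a perturbation with $|G|>u$. A weight of at least $1$ on $a$ pays for the play of $a$ itself. A weight of at least $1$ on $a^\star$ pays for the rounds lost while waiting for $a^\star$ to be played. Theorem~\ref{thm:main} follows by taking $u$ to be a quantile.

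Another choice of $u$ gives a gap-independent bound for all perturbations at once.

\begin{thm}\label{thm:free}
Let Assumption~\ref{as:new} hold. Suppose that $U\ge B^{1/q}$ and $\PP(|G|>Ux)\le x^{-p}/K$ for all $x\ge1$. Then
\[
\R_T\le K+18\,cU K^{1-1/p}T^{1/p}.
\]
\end{thm}

For completeness, we also prove the lower bound.

\begin{thm}\label{thm:lower}
For every continuous $F$ and every $c>0$, there is a problem with deterministic rewards in $[0,1]$ on which
\[
\R_T\ge\frac1{32}\min\Bigl\{T,\ \frac{c}{4q}\,F^{-1}(1-1/K)\,K^{1-1/p}T^{1/p}\Bigr\}.
\]
\end{thm}

The hypotheses of \cite[Theorem 4]{lee} include $c<1$ and $T\ge 2^{-q}c^{q-1}(K-1)|F^{-1}(1-1/K)|^q$. Under them the minimum is its second term, so that theorem follows. Theorems~\ref{thm:free} and~\ref{thm:lower} are proved in Appendix~\ref{app:free}.

\subsection{Regret Bounds of Various Perturbations}

For each family considered in \cite{lee}, all the bounds are expressed by one function $g$, listed in Table~\ref{tbl}.

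\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
Distribution & $F(\lambda z)$ on the support & Range & $g(L)$ & Optimal parameters\\
\midrule
Weibull & $1-\exp(-z^k)$ & $0<k\le1\le\lambda$ & $(\ln L)^{1/k}$ & $k=1$, $\lambda$ fixed\\
Gamma & $\int_0^z v^{\alpha-1}e^{-v}dv/\Gamma(\alpha)$ & $\alpha,\lambda\ge1$ & $2(\alpha+\ln L)$ & $\alpha=1$, $\lambda$ fixed\\
GEV & $\exp(-(1+\zeta z)^{-1/\zeta})$ & $0\le\zeta<1\le\lambda$ & $\ln_\zeta L$ & $\zeta=0$, $\lambda$ fixed\\
Pareto & $1-z^{-\alpha}$ & $p\le\alpha\le\lambda$ & $L^{1/\alpha}$ & $\alpha=\lambda=\ln K\ge p$\\
Fr\'echet & $\exp(-z^{-\alpha})$ & $p\le\alpha\le\lambda$ & $L^{1/\alpha}$ & $\alpha=\lambda=\ln K\ge p$\\
\bottomrule
\end{tabular}
\caption{Five families of perturbations. GEV is the generalized extreme value distribution, and $\ln_\zeta L:=(L^\zeta-1)/\zeta$. The case $\zeta=0$ is the limit, with $F(\lambda z)=\exp(-e^{-z})$ and $\ln_0=\ln$.}
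\label{tbl}
\end{table}

\begin{cor}\label{cor}
Let $G$ be as in Table~\ref{tbl}, and put $L_a:=\max\{1,T(\Delta_a/c)^q\}$.
\begin{enumerate}
\item[(i)] With $C$ depending only on $c,p,\nu_p$,
\[
\R_T\le\sum_{a:\Delta_a>0}\biggl\{\frac{C+2\bigl(3c\lambda\,g(L_a)\bigr)^q}{\Delta_a^{q-1}}+\Delta_a\biggr\}.
\]
\item[(ii)] Suppose $\zeta\le1/p$ in the GEV case. The worst-case regret over problems with moment bound $\nu_p\ge1$ is
\[
\Theta\bigl(\min\{T,\ \lambda\,g(K)\,K^{1-1/p}T^{1/p}\}\bigr).
\]
The constants depend only on $c,p,\nu_p$ and, in the first three rows, the shape parameter. The parameters in the last column give $\lambda g(K)=\Theta(\ln K)$.
\item[(iii)] In the GEV case with $\zeta>1/p$, there is a fixed two-armed problem with $\R_T=\Omega(T^{q\zeta/(1+q\zeta)})$. This exponent exceeds $1/p$.
\end{enumerate}
\end{cor}

Parts (i) and (ii) give the bounds of \cite[Table 1]{lee}, and they close the gaps left there between the upper and lower bounds for GEV, Pareto and Fr\'echet perturbations. There is one exception. The gap-independent rate $T^{1/p}$ is claimed in \cite{lee} for all GEV shapes $0\le\zeta<1$, and part (iii) shows that it fails for $\zeta>1/p$. This affects neither Theorem~\ref{thm:main} nor the optimal choice $\zeta=0$.

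\section{Conclusion}

We have derived the general regret bound of APE$^2$ from an exponential moment of the estimator, a pointwise bound on the tail of the perturbation, and one inequality per round. The resulting estimate has a free level $u$, and two choices of $u$ give the gap-dependent and gap-independent bounds. As in \cite{lee}, the constants grow exponentially with $\nu_p/c^p$.

\newpage
\appendix

\noindent
Appendix~\ref{app:main} is the complete proof of Theorem~\ref{thm:main}. Appendices~\ref{app:free} and~\ref{app:specific} prove the further results. Throughout, $\PP_t$ denotes probability conditional on all the rewards $Y_{a,i}$ and on the perturbations of rounds before $t$. Under $\PP_t$, the counts $n_{t-1,a}$ and all the errors $Z_{a,n}$ are fixed, and the $G_{t,a}$ are independent with distribution $F$.

\section{Regret Analysis for General Perturbation}\label{app:main}

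\subsection{Exponential Moments of the Estimator}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Let $f(x):=1+x+b_p|x|^p$ and $v:=b_p|x|^p$, so that $f(x)f(-x)=1+v(2+v)-x^2$. If $p=2$, then $x^2=2v$. If $p<2$, put $\gamma:=2/p-1=\kappa/(2+\kappa)\in(0,1)$. Then $b_p^{-2/p}=(2+\kappa)\kappa^{-\gamma}$, and Bernoulli's inequality gives
\[
x^2=v(2+\kappa)(v/\kappa)^\gamma\le v(2+\kappa)(1-\gamma+\gamma v/\kappa)=v(2+v).
\]
In both cases $f(x)f(-x)\ge1$. For $x\ge0$ we thus have $e^{\psi_p(x)}=f(x)$ and $e^{\psi_p(-x)}=1/f(x)\le f(-x)$. Since $\psi_p$ is odd, $e^{\pm\psi_p(x)}\le f(\pm x)$ for all real $x$. By independence and $cn^{1/p}=n\beta_n$,
\[
\E\,e^{\pm\hat Y_{a,n}/\beta_n}
\le\Bigl(1\pm\frac{r_a}{n\beta_n}+\frac{b_p\nu_p}{nc^p}\Bigr)^n
\le Me^{\pm r_a/\beta_n}.\qedhere
\]
\end{proof}

\subsection{Regret Upper Bounds}

Fix $a$ with $\Delta_a>0$ and fix $u\ge0$. For $n\ge1$, put $s_n:=\Delta_a/(6\beta_n)=\Delta_an^{1/q}/(6c)$ and define the weights
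\[
w_n:=\I[2s_n\le u]+Ae^{Z_{a,n}-s_n},\qquad
w_n^\star:=\I[2s_n\le u]+Ae^{-Z_{a^\star,n}-s_n}.
\]

\begin{lem}[One-round inequality]\label{lem:round}
Let Assumption~\ref{as:new} hold. For $t>K$, with $n=n_{t-1,a}$ and $m=n_{t-1,a^\star}$,
\[
\PP_t(a_t=a)\le\PP(|G|>u)+w_n\,\PP_t(a_t=a)+w_m^\star\,\PP_t(a_t=a^\star).
\]
\end{lem}

\begin{proof}
Let $y:=(r_a+r_{a^\star})/2$ and $x:=-Z_{a^\star,m}-3s_m$. By \eqref{eq:index},
\[
\tilde r_{t,a}>y\iff G_{t,a}>3s_n-Z_{a,n},\qquad\quad
\tilde r_{t,a^\star}\le y\iff G_{t,a^\star}\le x.
\]
If $w_n\ge1$, there is nothing to prove. Otherwise $2s_n>u$ and $Z_{a,n}<s_n$, so $\tilde r_{t,a}>y$ forces $G_{t,a}>u$. If $a$ is played with $\tilde r_{t,a}\le y$, then all indices are at most $y$. Hence, by independence,
\[
\PP_t(a_t=a)\le\PP(G>u)+F(x)\,Q,\qquad
Q:=\PP_t(\tilde r_{t,b}\le y\text{ for all }b\ne a^\star).
\]
If $w_m^\star<1$, then $2s_m>u$ and $-Z_{a^\star,m}<s_m$. So $x<-u$ and $F(x)Q\le\PP(G<-u)$, which proves the claim.

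If $w_m^\star\ge1$, then $F(x)\le w_m^\star(1-F(x))$. For $x\le0$ this holds because $F(x)\le1/2$. For $x>0$ it holds because $w_m^\star\ge Ae^x\ge1/(1-F(x))$. Therefore
\begin{equation}\label{eq:exchange}
F(x)\,Q\le w_m^\star\,(1-F(x))\,Q\le w_m^\star\,\PP_t(a_t=a^\star),
\end{equation}
since $a^\star$ is played whenever its index is the only one above $y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Take expectations in Lemma~\ref{lem:round} and sum over $t$. The count of an action increases whenever it is played, so each weight is collected at most once:
\begin{align*}
\E[n_{T,a}]-1-T\,\PP(|G|>u)
&\le\E\sum_{t=K+1}^T\Bigl(w_{n_{t-1,a}}\I[a_t=a]+w^\star_{n_{t-1,a^\star}}\I[a_t=a^\star]\Bigr)\\
&\le\sum_{n\ge1}\E[w_n]+\sum_{n\ge1}\E[w_n^\star].
\end{align*}
The condition $2s_n\le u$ means $n\le(3cu/\Delta_a)^q$. By Lemma~\ref{lem:est}, each of the last two sums is at most
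\[
\Bigl(\frac{3cu}{\Delta_a}\Bigr)^q+AM\int_0^\infty e^{-\Delta_az^{1/q}/(6c)}\,dz
=\Bigl(\frac{3c}{\Delta_a}\Bigr)^q(u^q+B).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The derivative of $1/(1-F)$ is $h/(1-F)$. So, for $x\ge0$,
\begin{equation}\label{eq:reduce}
\frac1{1-F(x)}=\frac1{1-F(0)}+\int_0^x\frac{h(z)}{1-F(z)}\,dz\le2+C_Fe^x,
\end{equation}
and Assumption~\ref{as:new} holds with $A=2+C_F$. Let $u_a$ be the larger of $[-F^{-1}(\delta_a)]_+$ and $[F^{-1}(1-\delta_a)]_+$, with $u_a=0$ if $\delta_a\ge1$. Then $\PP(|G|>u_a)\le2\delta_a$, and Theorem~\ref{thm:count} gives
\begin{equation}\label{eq:final}
\Delta_a\E[n_{T,a}]\le\Delta_a+2\,\frac{c^q+(3c)^qB+(3cu_a)^q}{\Delta_a^{q-1}}.
\end{equation}
Summing over $a$ proves the theorem with $C=c^q+(3c)^qB$.
\end{proof}

\section{Gap-Independent Regret Bounds}\label{app:free}

\subsection{Regret Upper Bounds}

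\begin{proof}[Proof of Theorem~\ref{thm:free}]
Let $\epsilon:=3cU(K/T)^{1/q}$. The actions with $\Delta_a\le\epsilon$ contribute at most $\epsilon T$ in total. For any other action, write $\Delta_a=\epsilon x^p$ with $x>1$, and take $u=Ux$. Then $B\le u^q$ and, since $(p-1)q=p$,
\[
T\,\PP(|G|>u)\le\frac{T}{Kx^p}=\Bigl(\frac{3cu}{\Delta_a}\Bigr)^q.
\]
Theorem~\ref{thm:count} gives $\Delta_a\E[n_{T,a}]\le\Delta_a+5\epsilon T/K$. Hence $\R_T\le K+6\epsilon T$.
\end{proof}

\subsection{Regret Lower Bounds}

As in \cite{lee}, and following earlier lower bounds for randomized indices \cite{agrawal,cesa,kim}, we use deterministic rewards and distinguish whether the sub-optimal actions have been played often. We use the formula $\beta_m=cm^{-1/q}$ for all real $m>0$.

\begin{lem}\label{lem:lower}
Let $J:=K-1$ and $0<m\le T/(8J)$, and let $u>0$ satisfy $F(u)\ge1/2$. Put $\pi:=(1-F(u)^{J/2})/2$. Suppose that the action played first always pays $\Delta:=\min\{1,\beta_mu/(4q)\}$ and that all others pay $0$. Then
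\[
\R_T\ge\frac\Delta4\min\{\pi T,Jm\}.
\]
\end{lem}

\begin{proof}
We have $b_p\le1$, since $(2+\kappa)\kappa^{-\gamma}\ge1$ in the proof of Lemma~\ref{lem:est}. For $x\ge0$ we have $x^p\le x+x^2$, so $\psi_p(x)\le2\ln(1+x)\le2x$. Thus the estimate of $a^\star$ is at most $2\Delta$. All other estimates are $0$.

Let $S_t$ count the sub-optimal plays in the first $t$ rounds. We claim that $\PP_t(a_t\ne a^\star)\ge\pi$ whenever $t>T/2$ and $S_{t-1}\le Jm/2$. This is clear if $t\le K$, because $t\ge2$. Otherwise, at least $J/2$ sub-optimal actions have count at most $m$. Any of them with $G_{t,a}>u$ has index above $\beta_mu$. The count of $a^\star$ is at least $\lfloor T/2\rfloor-Jm/2\ge T/3-T/16\ge2m$. So, if $G_{t,a^\star}\le u$, then
\[
\tilde r_{t,a^\star}\le2\Delta+\beta_{2m}u\le\Bigl(\frac1{2q}+2^{-1/q}\Bigr)\beta_mu\le\beta_mu,
\]
where we used $2^{-z}\le1-z/2$ on $[0,1]$. The claim follows from the independence of the perturbations.

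Let $\eta:=\PP(S_T\le Jm/2)$. The claim gives $\E S_T\ge\eta\pi T/2$, and trivially $\E S_T\ge(1-\eta)Jm/2$. One of $\eta$ and $1-\eta$ is at least $1/2$, and $\R_T=\Delta\,\E S_T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $u:=F^{-1}(1-1/K)$. We may assume $u>0$, since the bound is trivial otherwise. Apply Lemma~\ref{lem:lower} with $m=T/(8J)$. Since $F(u)^J=(1-1/K)^{K-1}\le1/2$, we have $\pi\ge1/8$, and so $\R_T\ge\Delta T/32$. It remains to note that $\beta_m\ge c(K/T)^{1/q}$.
\end{proof}

\section{Regret Bounds of Specific Perturbations}\label{app:specific}

\begin{proof}[Proof of Corollary~\ref{cor}]
Write $x=\lambda z\ge0$. We first check Assumption~\ref{as:new} with $A=e$. In every row $F(0)\le1/e$. For Weibull, $z^k\le1+x$. A Gamma variable is an exponential variable of scale $\lambda$ plus a nonnegative variable, so $1-F(x)\ge e^{-z}\ge e^{-x}$. For Pareto, $z^\alpha\le e^{\alpha z}\le e^x$. For Fr\'echet and GEV, this last inequality and $(1+\zeta z)^{1/\zeta}\le e^z$ respectively give $1-F(x)\ge1-\exp(-e^{-x})\ge e^{-x}/2$.

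Next, in the order of Table~\ref{tbl}, the probability $\PP(|G|>\lambda z)$ is at most
\[
e^{-z^k},\qquad 2^\alpha e^{-z/2},\qquad 2(1+\zeta z)^{-1/\zeta},\qquad z^{-\alpha},\qquad z^{-\alpha}.
\]
The Gamma bound is Markov's inequality with $\E e^{G/(2\lambda)}=2^\alpha$. The right tails of GEV and Fr\'echet are bounded using $1-e^{-v}\le v$. The left tail of GEV is at most $\exp(-e^z)\le e^{-z}\le(1+\zeta z)^{-1/\zeta}$. Consequently, in every row,
\begin{equation}\label{eq:level}
\PP\bigl(|G|>\lambda g(L)\bigr)\le2/L\qquad\text{for all }L\ge1.
\end{equation}

(i) By \eqref{eq:level}, $u_a:=\lambda g(L_a)$ satisfies $\PP(|G|>u_a)\le2\delta_a$. Theorem~\ref{thm:count} therefore gives \eqref{eq:final} with this $u_a$.

(ii) By \eqref{eq:level}, Theorem~\ref{thm:free} applies with
\[
U=\max\Bigl\{B^{1/q},\ \lambda\sup_{x\ge1}\frac{g(2Kx^p)}{x}\Bigr\}.
\]
The supremum is $O(g(K))$. For Weibull, Gamma and $\zeta=0$, this follows from $\ln(2Kx^p)\le(1+p\ln x)\ln(2K)$. For $0<\zeta\le1/p$, the supremum is at most $(2K)^\zeta/\zeta$. For Pareto and Fr\'echet, it equals $(2K)^{1/\alpha}\le2g(K)$. The upper bound follows, because $\lambda g(K)$ is bounded away from zero, $K\le K^{1-1/p}T^{1/p}$, and $\R_T\le T$.

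For the lower bound, by Theorem~\ref{thm:lower} it suffices to show $F^{-1}(1-1/K)=\Omega(\lambda g(K))$. This quantile equals $\lambda g(K)$ for Weibull and Pareto, and it is at least $\lambda\ln K$ for Gamma. For GEV and Fr\'echet it equals $\lambda g(K')$, where $K':=-1/\ln(1-1/K)$. By convexity $-\ln(1-1/K)\le(2\ln2)/K$, so $K'\ge0.7K\ge1.4$ and $g(K')=\Omega(g(K))$. Finally, $\alpha=\lambda=\ln K$ gives $\lambda K^{1/\alpha}=e\ln K$.

(iii) Take $K=2$, $m=T^{q\zeta/(1+q\zeta)}$ and $u=4q/\beta_m$. For large $T$, Lemma~\ref{lem:lower} applies with $\Delta=1$. Moreover,
\[
\pi T\ge\frac{T(1-F(u))}4=\Omega\bigl(Tu^{-1/\zeta}\bigr)=\Omega\bigl(Tm^{-1/(q\zeta)}\bigr)=\Omega(m).
\]
Hence $\R_T=\Omega(m)$. The exponent $q\zeta/(1+q\zeta)$ is strictly increasing in $\zeta$ and equals $1/p$ at $\zeta=1/p$.
\end{proof}

\end{document}
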